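\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}
\title{Risk-Sensitive Mean Field Games: A Short Proof of the Equilibrium Theorem and a Correction to the Uniqueness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the equilibrium theorem of Tembine, Zhu and Ba\c{s}ar for risk-sensitive mean-field games whose diffusion coefficient depends on time only. The theorem says that a classical solution of the coupled Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck-Kolmogorov (FPK) equations, with an admissible minimizing feedback, yields a strongly time-consistent equilibrium. When the running cost and the HJB solution are bounded, as in the original statement, one application of It\^o's formula suffices. The same identity covers HJB solutions whose gradient grows linearly. It also shows that limits of best responses are best responses for quadratic costs with convergent weights. We then turn to the same authors' uniqueness theorem for periodic systems with local coupling. We prove it under the matrix condition of their appendix, and show by a counterexample that the different inequality printed in their statement, imposed at positive densities, does not imply uniqueness.
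\end{abstract}

\section{Introduction}

In the mean-field games of \cite{HMC,LL}, each player minimizes the expected value of an additive cost. A player who also cares about fluctuations can be modeled by the exponential criterion of Jacobson \cite{Jacobson}. Tembine, Zhu and Ba\c{s}ar \cite{TZB} combined the two models. Their main theorem \cite[Theorem 1]{TZB} obtains equilibria from an FPK equation coupled with an HJB equation that carries an extra quadratic term. A second result \cite[Theorem 3]{TZB} concerns uniqueness. All references to \cite{TZB} are to the arXiv text of October 2012; we have not examined the journal version.

The proof of the main theorem in \cite{TZB} rests on three earlier steps: dynamic programming for the exponentiated value followed by a logarithmic transformation, a generalized Riccati equation, and an $O(1/\sqrt n)$ convergence estimate. More direct treatments exist for linear-quadratic models; see, for instance, \cite{DT,LFB}. The closest to ours is that of Djehiche and Tembine \cite{DT}, who follow Duncan \cite{Duncan}. For a scalar linear model they insert a quadratic ansatz, complete a square, derive three differential equations for the coefficients, and apply Bene\v{s}' criterion to a stochastic exponential. Both their argument and ours are forms of the classical martingale method of verification \cite{FS}.

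Our proof takes the stochastic exponential from \cite{Duncan,DT} and replaces the completed square by the amount by which a control fails to minimize the Hamiltonian. This gap is nonnegative by definition, so no ansatz, Riccati equation or linear structure is needed. Its sign is used twice. It gives optimality, and under the boundedness assumptions of \cite{TZB} it also bounds the stochastic exponential. The equilibrium property then requires no dynamic programming, gradient estimate, change of measure, or Novikov- or Bene\v{s}-type criterion. We use the theorems of Bene\v{s} and Girsanov only for unbounded data and for limits of best responses. No result of \cite{TZB} is used.

The uniqueness theorem cannot be proved as printed, except under a reading that makes it vacuous. Its hypothesis lacks a factor $1/2$ that is present in the appendix of \cite{TZB}, and we construct a Hamiltonian that satisfies the printed hypothesis at all positive densities and admits two smooth solutions. We prove the version with the factor $1/2$ in a few lines. That proof is the monotonicity argument of Lasry and Lions \cite{LL}, in the setting of Lions and Souganidis \cite{LS}. It is much shorter than the one in \cite{TZB}, but we claim no improvement over \cite{LS}.

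Section~\ref{s:setting} describes the model. Section~\ref{s:eq} treats best responses and equilibria, and Section~\ref{s:uni} treats uniqueness. Section~\ref{s:ill} presents two counterexamples, on which the other proofs do not depend, and Section~\ref{s:end} concludes. The theorems are proved in the Appendix. Table~\ref{t:not} lists the main symbols.

\begin{table}[htb]
\caption{Notation}\label{t:not}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$f,\ \sigma$ & drift and diffusion coefficient\\
$c,\ g$ & running and terminal cost\\
$\epsilon,\ \delta$ & noise intensity and risk-sensitivity index, both positive\\
$\B$ & standard Brownian motion in $\R^k$\\
$C,\ L$ & accumulated random cost and risk-sensitive cost\\
$\|\cdot\|$ & supremum norm of a path or function, or operator norm\\
$K$ & deterministic constant that may change from line to line\\ \hline
\end{tabular}
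\end{center}
\end{table}

\section{The problem setting}\label{s:setting}

\subsection{Mean-field dynamics}

Fix a horizon $T$ and a nonempty closed set $U$ of actions in a Euclidean space. A \emph{flow} is a Borel map $s\mapsto m_s$ from $[0,T]$ to the probability measures on $\R^k$. These measures carry the bounded-Lipschitz metric $d_{BL}$, which is bounded and metrizes weak convergence. As in \cite{TZB}, a generic player treats the flow as given.

\begin{defi}
A \emph{strategy} is a Borel map $\gamma:[0,T]\times\R^k\to U$ that is Lipschitz in $x$ uniformly in $t$, with $\gamma(\cdot,0)$ bounded.
\end{defi}

The state generated by $(\gamma,m)$ from $(t,x)$ solves
\begin{equation}\label{sde}
dX_s=f(s,X_s,\gamma(s,X_s),m_s)\,ds+\sqrt\epsilon\,\sigma(s)\,d\B_s,\qquad X_t=x.
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(A1)] $\sigma:[0,T]\to\R^{k\times k}$ is $C^1$ and takes invertible values.
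\item[(A2)] $f$ is continuous in $t$, and Lipschitz in $(x,u,m)$ uniformly in $t$.
\end{itemize}
The drifts of \cite{TZB} are averages of a bounded Lipschitz kernel against $m$, so they satisfy (A2). So does $A(t)x+Bu$ with $A$ continuous.

Equation (\ref{sde}) has a unique solution. Put $\widehat\B_s=\max_{t\le\tau\le s}|\B_\tau-\B_t|$. Integrating $\int\sigma\,d\B$ by parts and using Gronwall's inequality, we get
\begin{equation}\label{growth}
|X_s|\le K(1+\widehat\B_s),
\end{equation}
with $K$ depending on $x$. Only the linear growth of the drift enters this bound.

For a progressively measurable functional $\theta$ of the Brownian path with $\int_t^T|\theta|^2d\tau<\infty$ a.s., define the local martingale
\[
\Ex_s(\theta)=\exp\Big(\int_t^s\theta\cdot d\B-\frac12\int_t^s|\theta|^2d\tau\Big).
\]
Bene\v{s}' criterion states that it is a martingale if $|\theta_s|\le K(1+\widehat\B_s)$ \cite[Corollary 3.5.16]{KS}. Girsanov's theorem states that, when it is a martingale, $\B-\int\theta\,d\tau$ is a Brownian motion under the measure $\Ex_T(\theta)\,d\mathbb P$ \cite[Theorem 3.5.1]{KS}.

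\subsection{Cost function}

The cost of $\gamma$ against $m$ is
\[
L(\gamma,m;t,x)=\delta\log\E\,e^{C/\delta},\qquad
C=g(X_T)+\int_t^Tc(s,X_s,\gamma(s,X_s),m_s)\,ds,
\]
where the value $+\infty$ is allowed. We assume:
\begin{itemize}
\item[(A3)] $g$ is $C^1$ with $|\partial_xg|\le K(1+|x|)$. The function $c$ is Borel and, along each flow considered, bounded on bounded sets of $(t,x,u)$.
\end{itemize}
A \emph{best response} to $m$ from $(t,x)$ is a strategy that minimizes $L(\cdot,m;t,x)$.

\section{Risk-sensitive best responses and equilibria}\label{s:eq}

\subsection{Best response to a given mean field}

Fix a flow $m$. For $v\in C^{1,2}([0,T]\times\R^k)$ write
\[
h(t,x,u)=f(t,x,u,m_t)\cdot\partial_xv(t,x)+c(t,x,u,m_t).
\]
The risk-sensitive HJB equation is\footnote{The transpose in the quadratic term is omitted in \cite[Theorem 1]{TZB}, but appears in the robust formulation in the same paper.}
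\begin{equation}\label{hjb}
\partial_tv+\inf_{u\in U}h+\frac\epsilon2\operatorname{tr}(\sigma\sigma^\top\partial^2_{xx}v)
+\frac{\epsilon}{2\delta}|\sigma^\top\partial_xv|^2=0,\qquad v(T,\cdot)=g.
\end{equation}
We consider solutions that satisfy at least one of the following conditions.
\begin{itemize}
\item[(B)] $v$ and $(t,x,u)\mapsto c(t,x,u,m_t)$ are bounded.
\item[(G)] $|\partial_xv(t,x)|\le K(1+|x|)$.
\end{itemize}
Condition (B) is the case stated in \cite{TZB}. Condition (G) includes the quadratic value functions of linear-quadratic models.

\begin{prop}\label{p:br}
Assume (A1)--(A3). Let $v\in C^{1,2}([0,T]\times\R^k)$ solve (\ref{hjb}) and satisfy (B) or (G). Let $u^*$ be a strategy such that $u^*(t,x)$ minimizes $h(t,x,\cdot)$ for all $(t,x)$. Then, for every strategy $\gamma$ and every $(t,x)$,
\[
L(\gamma,m;t,x)\ \ge\ v(t,x)\ =\ L(u^*,m;t,x).
\]
\end{prop}

\begin{proof}
Let $X$ solve (\ref{sde}), and set
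\[
r_s=h(s,X_s,\gamma(s,X_s))-h(s,X_s,u^*(s,X_s))\ge0,\qquad
\theta_s=\frac{\sqrt\epsilon}{\delta}\,\sigma(s)^\top\partial_xv(s,X_s).
\]
By It\^o's formula and (\ref{hjb}),
$dv(s,X_s)+c\,ds=r_s\,ds+\delta(\theta_s\cdot d\B_s-\frac12|\theta_s|^2ds)$. That is,
\begin{equation}\label{key}
\delta\log\Ex_s(\theta)=v(s,X_s)-v(t,x)+\int_t^sc\,d\tau-\int_t^sr\,d\tau .
\end{equation}
Under (B) the right side is bounded above, because $r\ge0$. So $\Ex(\theta)$ is a bounded local martingale, and $\E\,\Ex_T(\theta)=1$. Under (G) the same equality follows from (\ref{growth}) and Bene\v{s}' criterion. At $s=T$, (\ref{key}) reads
\begin{equation}\label{key2}
e^{C/\delta}=e^{v(t,x)/\delta}\;\Ex_T(\theta)\;\exp\Big(\frac1\delta\int_t^Tr\,d\tau\Big).
\end{equation}
The last factor is at least $1$, and equals $1$ when $\gamma=u^*$. Taking expectations gives the claim.
\end{proof}

\subsection{Fixed-point problem}

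When all players use $u^*$, the population evolves by the FPK equation
\begin{equation}\label{fpk}
\partial_tm_t+\operatorname{div}\big(m_t\,f(t,x,u^*(t,x),m_t)\big)
=\frac\epsilon2\operatorname{tr}(\sigma\sigma^\top\partial^2_{xx}m_t),\qquad m_0\text{ given}.
\end{equation}
We allow weakly continuous distributional solutions. The following is the equilibrium notion of \cite{TZB}.

\begin{defi}\label{d:eq}
A strategy $u^*$ and a flow $m^*$ form a \emph{strongly time-consistent mean-field equilibrium} if they satisfy (\ref{fpk}) and $u^*$ is a best response to $m^*$ from every $(t,x)$.
\end{defi}

\begin{rem}
For bounded $f$, as in \cite{TZB}, it is easy to check that $m^*_t$ is then the law of the state started from $m_0^*$. With the drift frozen, both solve the same linear equation; let $\mu$ be their difference. For $\psi\in C_c^\infty$, test the equation against $(s,x)\mapsto\E\,\psi(x+\sqrt\epsilon\int_s^t\sigma\,d\B)$, whose gradient is at most $K(t-s)^{-1/2}\|\psi\|$. This gives $|\mu_t|_{TV}\le K\int_0^t(t-s)^{-1/2}|\mu_s|_{TV}\,ds$, and hence $\mu=0$.
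\end{rem}

\subsection{Risk-sensitive mean-field equilibria}

\begin{thm}\label{t:main}
Assume (A1)--(A3). Let a strategy $u^*$, a flow $m^*$ and a function $v^*\in C^{1,2}([0,T]\times\R^k)$ be such that
\begin{itemize}
\item[(i)] $(v^*,m^*)$ solves (\ref{hjb}) and (\ref{fpk}), and satisfies (B) or (G);
\item[(ii)] $u^*(t,x)$ minimizes $f(t,x,u,m^*_t)\cdot\partial_xv^*(t,x)+c(t,x,u,m^*_t)$ over $u\in U$ for all $(t,x)$.
\end{itemize}
Then $(u^*,m^*)$ is a strongly time-consistent mean-field equilibrium, and $L(u^*,m^*;t,x)=v^*(t,x)$.

Suppose further that $c=x^\top(Q(t)-\Lambda(t,m))x+\ell|u|^2$, with $Q,\Lambda$ measurable and symmetric and $\ell\ge0$. Let $m^n$ be flows such that $m^n_s\to m^*_s$ weakly for each $s$ and
\begin{equation}\label{lam}
\int_0^T|\Lambda(s,m^n_s)-\Lambda(s,m^*_s)|\,ds\longrightarrow0 .
\end{equation}
Let $\gamma_n$ be a best response to $m^n$ from $(t,x)$, with $|\gamma_n(s,y)|\le K(1+|y|)$ uniformly in $n$. If a subsequence of $(\gamma_n)$ converges pointwise to a strategy $\gamma$, then $\gamma$ is a best response to $m^*$ from $(t,x)$.
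\end{thm}

\begin{proof}
The first assertion is Proposition~\ref{p:br} with $m=m^*$, together with Definition~\ref{d:eq}. The second is proved in the Appendix.
\end{proof}

\begin{rem}\label{r:full}
Theorem~\ref{t:main} contains \cite[Theorem 1]{TZB} under the standing assumptions of that paper. There $U$, $c$ and $v^*$ are bounded, which gives (B) and the bound on $\gamma_n$, and the mean field is by definition the limit of $m^n$. A bounded quadratic form on $\R^k$ vanishes, so (\ref{lam}) is automatic as well. The uniqueness of $(u^*,m^*)$ and the sign conditions assumed in \cite{TZB} are not needed.

The second assertion is of real interest when $c$ is unbounded, and the proof in \cite{TZB} does pass to the linear-quadratic model at that point. Condition (G) covers that model whenever its Riccati equation is solvable on $[0,T]$. Condition (\ref{lam}) then holds if, for example, $\Lambda$ is bounded and weakly continuous in $m$. Measurability alone is not enough for unbounded $c$; see Section~\ref{s:ex1}.
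\end{rem}

\section{Linear state dynamics}\label{s:uni}

For linear dynamics and local coupling, the appendix of \cite{TZB} works with the following reduced system on $\Tor^d=\R^d/\mathbb Z^d$:
\begin{equation}\label{red}
\begin{aligned}
\partial_tv+\nu\Delta v+H(x,\partial_xv,m)+\kappa|\partial_xv|^2&=0,&\quad v(T,\cdot)&=g,\\
\partial_tm-\nu\Delta m+\operatorname{div}\big(mH_p(x,\partial_xv,m)\big)&=0,& m(0,\cdot)&=m_0 .
\end{aligned}
\end{equation}
Here $\sigma$ is a positive constant, $\kappa=\epsilon\sigma^2/(2\delta)$, and $\nu$ is the viscosity, equal to $\sigma^2/2$ in that appendix. The Hamiltonian $H(x,p,z)$ is $C^2$ in $(p,z)\in\R^d\times(0,\infty)$, and subscripts on $H$ denote derivatives. A \emph{smooth solution} is continuous on $[0,T]\times\Tor^d$ and, for $0<t<T$, is $C^{1,2}$ with $m>0$ and with flux $mH_p$ of class $C^1$ in $x$.

\begin{thm}\label{t:uni}
Let $\nu,\kappa$ be real constants. Suppose that, for all $x$, $p$ and $z>0$,
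\begin{equation}\label{good}
M:=\begin{pmatrix}H_{pp}&\frac12H_{pz}-\kappa p/z\\[2pt]
(\frac12H_{pz}-\kappa p/z)^\top&-H_z/z\end{pmatrix}\succ0 .
\end{equation}
Then (\ref{red}) has at most one smooth solution.
\end{thm}

\begin{proof}
The argument is given in the Appendix.
\end{proof}

Condition (\ref{good}) is the one reached at the end of the proof in \cite{TZB}. It is also the Lions-Souganidis condition \cite{LS} (see \cite[(1.1)]{Munoz}) for the Hamiltonian $H+\kappa|p|^2$ and the flux $zH_p$. The statement of \cite[Theorem 3]{TZB} asks instead that $H$ be strictly convex in $p$, decreasing in $z$, and satisfy
\begin{equation}\label{printed}
(-H_z/z)\,H_{pp}\succ(H_{pz}-\kappa p/z)(H_{pz}-\kappa p/z)^\top .
\end{equation}

\begin{rem}\label{r:vac}
Two comments on these conditions are in order.
\begin{itemize}
\item By Schur complements, (\ref{good}) says that $H_z<0$ and that (\ref{printed}) holds with $\frac12H_{pz}$ in place of $H_{pz}$. The two hypotheses therefore agree when $H_{pz}=0$. For $d=1$, both hold for $H=p^2+\kappa^2p^4-\log z$.
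\item The endpoint $z=0$ has to be excluded. If $H$ is $C^2$ up to $z=0$, then multiplying (\ref{printed}) by $z^2$ and letting $z\downarrow0$ gives $0\succeq\kappa^2pp^\top$ for all $p$. This is impossible for $\kappa\neq0$, so on that reading the printed theorem is vacuously true. The same argument applies to (\ref{good}).
\end{itemize}
\end{rem}

\section{Illustration by counterexamples}\label{s:ill}

The two examples below explain why we use conditions (\ref{lam}) and (\ref{good}).

\subsection{A measurable weight}\label{s:ex1}

Take $k=1$, $U=\R$, $f=u$, $\sigma=\epsilon=1$, $\delta=2$, $g=0$ and $c=(1-\Lambda(m))x^2+u^2$. Let $\Lambda(m)=1$ if $m$ has finite support, and $\Lambda(m)=0$ otherwise. Put
\[
v^*=(T-t)x^2+\tfrac12(T-t)^2,\qquad u^*=-(T-t)x,
\]
and let $m^*$ be the Gaussian flow generated by $u^*$ from $\mathcal N(0,1)$. Then (i) and (ii) of Theorem~\ref{t:main} hold, with (G).

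Against any empirical flows $m^n\to m^*$, the strategy $\gamma=0$ costs nothing and is a best response. Against $m^*$, its gap is $r_s=(T-s)^2X_s^2$. By (\ref{key2}) it is not a best response from any $t<T$. Thus (\ref{lam}) cannot be dropped.

\subsection{Two solutions under the printed condition}

\begin{thm}\label{t:cex}
Let $d=1$ and $\nu=\kappa=1$, corresponding to $\epsilon=\delta=1$ and $\sigma^2=2$. There exist $T>0$, a smooth $g$, a smooth positive probability density $m_0$, and $H\in C^\infty(\Tor\times\R\times(0,\infty))$ such that
\begin{itemize}
\item $H$ is superlinear in $p$, and $H_{pp}>0$, $H_z<0$ and (\ref{printed}) hold everywhere;
\item system (\ref{red}) has two distinct solutions in $C^\infty([0,T]\times\Tor)$ with $m>0$.
\end{itemize}
\end{thm}

\begin{proof}
The construction is carried out in the Appendix.
\end{proof}

The idea is that, where $H_{pz}=\kappa p/z$, condition (\ref{printed}) does not control the difference between the drifts of the two linearized equations. A suitable difference turns aversion to crowding into positive feedback. We exploit this with a control that saturates beyond a threshold, a device used for non-uniqueness by Bardi and Fischer \cite{BF}.

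\section{Concluding remarks}\label{s:end}

Under the assumptions of \cite{TZB}, the equilibrium property follows from the identity (\ref{key}) and the sign of the Hamiltonian gap. The same identity supplies the integrability needed to pass to the limit in best responses. As in \cite{TZB}, the existence of a solution to the backward-forward system is a hypothesis throughout. Uniqueness for the reduced system holds under (\ref{good}) and can fail under (\ref{printed}). Since the proof of Theorem~\ref{t:uni} makes no use of the viscosity, it would be of interest to know how far (\ref{good}) can be relaxed when $\nu>0$.

\begin{thebibliography}{99}
\bibitem{BF} M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25:44, 2019.
\bibitem{DT} B. Djehiche and H. Tembine. On the solvability of risk-sensitive linear-quadratic mean-field games. arXiv:1412.0037, 2014.
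\bibitem{Duncan} T. E. Duncan. Linear-exponential-quadratic Gaussian control. \emph{IEEE Trans. Automat. Control}, 58(11):2910--2911, 2013.
\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6(3):221--252, 2006.
\bibitem{Jacobson} D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Trans. Automat. Control}, 18(2):124--131, 1973.
\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
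\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2(1):229--260, 2007.
\bibitem{LS} P.-L. Lions and P. E. Souganidis. Extended mean-field games. \emph{Atti Accad. Naz. Lincei Cl. Sci. Fis. Mat. Natur.}, 31(3):611--625, 2020.
\bibitem{LFB} H. Liu, D. Firoozi, and M. Breton. LQG risk-sensitive single-agent and major-minor mean-field game systems: a variational framework. arXiv:2305.15364, 2023.
\bibitem{Munoz} S. Mu\~noz. Classical solutions to local first-order extended mean field games. arXiv:2102.13093, 2021.
\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c{s}ar. Risk-sensitive mean field games. arXiv:1210.2806, 2012. Journal version: \emph{IEEE Trans. Automat. Control}, 59(4), 2014.
\end{thebibliography}

\appendix

\begin{proof}[Proof of Theorem~\ref{t:main}, second assertion]
Pass to the subsequence and drop $(t,x)$ from the notation. By Proposition~\ref{p:br}, it suffices to show that
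\[
L(\gamma,m^*)\le\liminf_nL(\gamma_n,m^n)\le\limsup_nL(u^*,m^n)\le v^*(t,x).
\]
The middle inequality holds because each $\gamma_n$ is a best response.

For the first inequality, let $W_s=x+\sqrt\epsilon\int_t^s\sigma\,d\B$ and
$b^n_s=(\sqrt\epsilon\,\sigma(s))^{-1}f(s,W_s,\gamma_n(s,W_s),m^n_s)$. The theorems of Bene\v{s} and Girsanov give
\[
e^{L(\gamma_n,m^n)/\delta}=\E\big[\Ex_T(b^n)\,e^{C_n[W]/\delta}\big],
\]
where $C_n[W]$ is the cost of $(\gamma_n,m^n)$ accumulated along $W$. The same formula holds for $(\gamma,m^*)$, with corresponding $b$ and $C[W]$. On every path, dominated convergence and (\ref{lam}) give $\int_t^T|b^n-b|^2ds\to0$ and $C_n[W]\to C[W]$. So the integrands converge in probability, and Fatou's lemma applies.

For the last inequality, let $X,C$ be the state and cost generated by $(u^*,m^*)$, and $X^n,C^n$ those generated by $(u^*,m^n)$. The noise cancels in $X^n-X$, so Gronwall's inequality gives
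\[
\|X^n-X\|\le K\int_0^Td_{BL}(m^n_s,m^*_s)\,ds\longrightarrow0 .
\]
By (A3), (\ref{lam}) and the form of $c$, there are deterministic $\eta_n\to0$ with $C^n\le C+\delta\eta_n(1+\|X\|^2)$. Hence (\ref{key2}), with $r=0$, yields
\[
\E\,e^{C^n/\delta}\le e^{v^*(t,x)/\delta}\;\E\big[\Ex_T(\theta)\,e^{\eta_n(1+\|X\|^2)}\big].
\]
By dominated convergence, the last expectation tends to $1$ provided $\E[\Ex_T(\theta)e^{a\|X\|^2}]<\infty$ for some $a>0$. Under (B), $\Ex_T(\theta)$ is bounded, and this follows from (\ref{growth}) and the Gaussian tail of $\widehat\B_T$. Under (G), the drift of $X$ under $\Ex_T(\theta)\,d\mathbb P$ is $f+\frac\epsilon\delta\sigma\sigma^\top\partial_xv^*$. It has linear growth, so (\ref{growth}) holds with the new Brownian motion and gives the same conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uni}]
Let $(v_1,m_1)$ and $(v_2,m_2)$ be smooth solutions. At each $(t,x)$ with $0<t<T$, put $a=\partial_x(v_2-v_1)$, $b=m_2-m_1$ and
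\[
\Psi(\lambda)=z\,a\cdot H_p-b\,(H+\kappa|p|^2)\quad\text{at }(p,z)=(\partial_xv_1,m_1)+\lambda(a,b),\quad0\le\lambda\le1.
\]
On differentiating, the two terms $b\,a\cdot H_p$ cancel and leave
\[
\Psi'(\lambda)=z\,a^\top H_{pp}a+b\,a\cdot(zH_{pz}-2\kappa p)-b^2H_z
=z\begin{pmatrix}a\\b\end{pmatrix}^{\!\top}M\begin{pmatrix}a\\b\end{pmatrix}.
\]
So $\Psi(1)>\Psi(0)$ unless $(a,b)=0$. By (\ref{red}) and integration by parts, in which the Laplacians cancel,
\[
\frac{d}{dt}\int_{\Tor^d}(v_2-v_1)(m_2-m_1)\,dx=\int_{\Tor^d}\big(\Psi(1)-\Psi(0)\big)\,dx\ge0 .
\]
The integral on the left vanishes at $t=0$ and at $t=T$, so its derivative is identically zero. Hence $a=0$ and $b=0$ everywhere. The HJB equations now give $\partial_t(v_2-v_1)=0$, and the terminal condition gives $v_1=v_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cex}]
We arrange that $(g,m_0)$ is a stationary solution, and find a second solution by Schauder's fixed-point theorem.

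\emph{Step 1: the data.}
Let $J=[\frac18,\frac38]$. Choose $Y\in C^\infty(\Tor)$ with $Y'<0$ outside the interior of $J$. Then $Y(\frac18)<Y(0)<Y(\frac38)$, so $J$ contains an open interval $J_0$ on which $Y<Y(0)$ and $Y'>0$.

Choose a smooth $\rho>0$ with $\rho\ge-Y'$ everywhere and $\rho=-Y'$ outside $J$. Making $\rho$ small on part of $J_0$, we obtain $\int(Y-Y(0))/\rho<0$. Add a constant to $Y$ so that $\int Y/\rho=0$; then $Y(0)>0$. Multiply $Y$ and $\rho$ by a common positive constant so that $\int1/\rho=1$. Set
\[
m_0=1/\rho,\qquad g=\log\rho,\qquad\beta=g',\qquad w=1+Y'/\rho,\qquad
\mathcal L=\partial^2_{xx}+\beta\,\partial_x .
\]
Then $m_0'=-\beta m_0$, and $w\ge0$ is supported in $J$. A periodic primitive $V$ of $Y/\rho$ satisfies $\mathcal LV=w-1$ and $V'(0)>0$.

\emph{Step 2: two linear operators.}
For $F\in\mathcal C:=C([0,T]\times\Tor)$, define $\mathcal AF=\partial_xy$ and $\mathcal BF=\mu$, where
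\begin{align*}
\partial_ty+\mathcal Ly&=F,& y(T,\cdot)&=0,\\
\partial_t\mu-\partial^2_{xx}\mu+\partial_xF&=0,&\mu(0,\cdot)&=0 .
\end{align*}
Note that $\mu$ is the $x$-derivative of a solution of the heat equation with source $-F$. We use three standard parabolic estimates \cite[Chapter IV]{LSU}.
\begin{itemize}
\item $\|\partial_xe^{t\mathcal L}\psi\|\le Kt^{-1/2}\|\psi\|$ for $0<t\le T$.
\item $\mathcal A$ and $\mathcal B$ map $\mathcal C$ boundedly into a H\"older space, so they are compact on $\mathcal C$.
\item They map the parabolic H\"older space of any noninteger order $l>0$ into that of order $l+1$.
\end{itemize}

For $F=w$ the solution is $y=V-(T-t)-e^{(T-t)\mathcal L}V$. The elliptic operator $\mathcal L$ is self-adjoint and nonpositive in $L^2(\rho\,dx)$, and its kernel consists of the constants. Hence $e^{T\mathcal L}V$ tends to a constant in $C^1$ as $T\to\infty$. Since $V'(0)>0$, we can fix $T$ with $(\mathcal Aw)(0,0)>0$.

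If $0\le F\le w$ and $F=w$ for $t\ge\tau$, the first estimate gives $\|\mathcal A(F-w)\|\le K\sqrt\tau$. So there are $\tau\in(0,T)$, $\alpha>0$ and a closed interval $I\subset(-\frac18,\frac18)$ around $0$ such that
\begin{equation}\label{A}
0\le F\le w,\quad F=w\text{ for }t\ge\tau\quad\Longrightarrow\quad
\mathcal AF\ge2\alpha\text{ on }[0,\tau]\times I .
\end{equation}

Fix a smooth $\chi\ge0$, supported in $I$ and not identically zero. With $\Gamma$ the periodic heat kernel,
\[
(\mathcal BF)(t,x)=-\int_0^t\!\!\int_\Tor\Gamma'_{t-s}(x-\xi)F(s,\xi)\,d\xi\,ds .
\]
Jacobi's product formula shows that $\Gamma_t'<0$ on $(0,\frac12)$, and this interval contains $J-I$. Suppose $0\le F\le m_0\chi$ and $F=m_0\chi$ for $t\le\tau$. On $[\tau,T]\times J$, the function $\mathcal BF$ is then at least the contribution of $s\le\tau/2$, which is positive, continuous and independent of $F$. After decreasing $\alpha$, we have
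\begin{equation}\label{Bop}
0\le F\le m_0\chi,\quad F=m_0\chi\text{ for }t\le\tau\quad\Longrightarrow\quad
\mathcal BF\ge2\alpha\text{ on }[\tau,T]\times J .
\end{equation}

\emph{Step 3: the Hamiltonian.}
Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\alpha,\infty)$. Let $\Phi$ be its primitive with $\Phi(0)=0$. Use the variables $q=p-\beta(x)$ and $\zeta=\log(z/m_0(x))$. For positive parameters $\lambda,N,\omega$, put $\eta=\lambda(1+\|\beta\|)$ and
\begin{align*}
G&=\beta\big(\lambda\sin(q/\lambda)\sin\zeta-q\big)+\eta(q^2-2\zeta)+N(q^4-\zeta^3),\\
H&=-\beta'-\beta^2+G+\omega^2\chi\,\Phi(q/\omega)-\omega\,w\,\varphi\big((z-m_0)/\omega\big).
\end{align*}
This $H$ is smooth and superlinear in $p$. Given $\lambda$, for all large $N$ we have
\begin{gather*}
-G_\zeta\ge\eta+3N\zeta^2,\qquad
G_{qq}\ge2\eta-\|\beta\|\,|q|/\lambda^2+12Nq^2\ge\eta+3Nq^2,\\
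(G_{q\zeta}-p)^2=\big(\beta(\cos(q/\lambda)\cos\zeta-1)-q\big)^2\le K_\lambda(q^2+\zeta^2),
\end{gather*}
with $K_\lambda$ independent of $N$. If also $3N\eta\ge K_\lambda$, then $-G_\zeta G_{qq}>(G_{q\zeta}-p)^2$.

The last two terms of $H$ add nonnegative amounts to $H_{pp}$ and $-H_z$, and nothing to $H_{pz}$. Since $z\partial_z=\partial_\zeta$, for every $\omega$ we get $H_{pp}>0$, $H_z<0$ and $-zH_zH_{pp}>(zH_{pz}-p)^2$. The last inequality is (\ref{printed}).

\emph{Step 4: two solutions.}
Write $v=g+\omega y$, $m=m_0+\omega\mu$ and $P=\partial_xy$, so that $q=\omega P$ and $\zeta=\log(1+\omega\mu/m_0)$. System (\ref{red}) becomes
\begin{equation}\label{fix}
P=\mathcal A\big[w\varphi(\mu)+E_1\big],\qquad
\mu=\mathcal B\big[m_0\chi\varphi(P)+E_2\big],
\end{equation}
where
\[
E_1=-\frac{G+\beta q}{\omega}-\omega P^2-\omega\chi\Phi(P),\qquad
E_2=\frac{mG_q+\beta m_0}{\omega}+\omega\mu\chi\varphi(P).
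\]
These are smooth functions of $(x,P,\mu)$ where $m>0$, and they vanish at $P=\mu=0$. So $(g,m_0)$ is one solution.

Let $R=\|\mathcal A\|\|w\|+\|\mathcal B\|\|m_0\chi\|+\alpha$. For fixed $\lambda$ and $N$, as $\omega\to0$,
\[
E_1\to2\eta\mu/m_0,\qquad E_2\to2\eta m_0P,
\]
uniformly in $x$ and in $|P|,|\mu|\le R$. Choose first $\lambda$ small, then $N$ as in Step 3, then $\omega$ small, so that on this range $m>0$ and $|E_i|\le\alpha/(\|\mathcal A\|+\|\mathcal B\|)$.

Consider the nonempty, closed, bounded and convex set
\[
\big\{(P,\mu)\in\mathcal C\times\mathcal C:\ \|P\|,\|\mu\|\le R,\ \
P\ge\alpha\text{ on }[0,\tau]\times I,\ \ \mu\ge\alpha\text{ on }[\tau,T]\times J\big\}.
\]
On this set, $w\varphi(\mu)$ satisfies the hypothesis of (\ref{A}), and $m_0\chi\varphi(P)$ satisfies that of (\ref{Bop}). The terms $E_i$ change the right sides of (\ref{fix}) by at most $\alpha$. Those right sides therefore define a continuous compact map of the set into itself, and Schauder's theorem gives a fixed point.

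The fixed point is H\"older continuous, and repeated use of the third estimate of Step 2 makes it smooth. Let $y$ solve $\partial_ty+\mathcal Ly=w\varphi(\mu)+E_1$ with $y(T,\cdot)=0$. Then $(g+\omega y,\,m_0+\omega\mu)$ is a smooth solution of (\ref{red}) with positive density. It differs from $(g,m_0)$, because $\mu\ge\alpha$ on $[\tau,T]\times J$.
\end{proof}

\end{document}
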